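# The Cost of Monotone Residuals in Convex Optimization over the Fixed Point Set of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Iiduka's acceleration method for minimizing a smooth, strongly convex function over the fixed point set of a nonexpansive mapping was expected to converge to the solution, to reach the constraint set quickly, and to have an eventually decreasing residual. This paper determines how far these properties are compatible. We consider deterministic algorithms on an infinite-dimensional Hilbert space whose residuals, at all points where the mapping is evaluated, satisfy $r_{n+1}\le(1+\rho_n)r_n$ for prescribed $\rho_n\in[0,1]$. For every objective function, such an algorithm can converge strongly to the solution for all mappings if and only if $\sum_n\rho_n=\infty$. If the sum is finite, both convergence to the solution for all mappings and a worst-case residual $o(n^{-1/2})$ are impossible, even when the inequality is required only from a mapping-dependent index onward. For constant $\rho_n=\rho$, the optimal worst-case residual has order $1/(\sqrt n+\sqrt\rho\,n)$ when any fixed point is acceptable. It has order $1/(1+\rho n)$ when a nonradial objective function must also be minimized to a small fixed accuracy, starting from its unconstrained minimizer.

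**Keywords** convex optimization · fixed point set · nonexpansive mapping · monotone residual · lower bound

**Mathematics Subject Classification** 47H09 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $N$ be a nonexpansive mapping on a real Hilbert space $H$ with $\mathrm{Fix}(N)\neq\emptyset$, and let $f$ be strongly convex with a Lipschitz continuous gradient. Our subject is the problem

$$\text{minimize } f(x)\text{ subject to }x\in\mathrm{Fix}(N).\tag{1}$$

The constraint violation at $x$ is measured by the *residual* $\|x-N(x)\|$.

Two families of algorithms are relevant. The Krasnosel'skiĭ–Mann iteration $x_{n+1}:=(x_n+N(x_n))/2$ never increases the residual. However, its worst-case residual has order $n^{-1/2}$ [2,4], and it ignores $f$. Halpern's iteration [5], the hybrid steepest descent method [15], and its conjugate gradient variants [6,7] converge strongly to a prescribed fixed point. Methods of this second kind can achieve a residual $O(1/n)$ [11,13], which is optimal among deterministic algorithms [12], even if derivatives of $N$ are available [8].

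Iiduka [6, Remark 3.2] suggested that his algorithm also has the advantage of the first family, in that its residual decreases for all large $n$. This can fail. Take $H=\mathbb R$, $N=-I$, $f(x)=(x-1)^2/2$, the initial point $0$, and the step sizes $1/(n+1)$. Choose the free vectors in [6, Algorithm 3.1] to cancel the conjugate gradient terms. The iteration becomes $x_{n+1}=-(nx_n+1)/(n+1)$, so the residual is alternately zero and positive.

We ask whether some other algorithm has all three properties and, if not, how much monotonicity has to be given up. From now on, $x_0,x_1,\dots$ denote **all** the points at which an algorithm evaluates $N$ (in [6], these are called $y_n$), and $r_n:=\|x_n-N(x_n)\|$. Given tolerances $\rho_n\in[0,1]$, we require

$$r_{n+1}\le(1+\rho_n)r_n,\tag{2}$$

and we put $P_n:=\sum_{i<n}\rho_i$. Inequalities of this form with summable tolerances are familiar from the work of Li and Fukushima [10], where they are imposed on accepted points of a line search. We impose (2) on every evaluated point, because any algorithm can report a monotone sequence by repeating its best point.

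Our results are as follows.

1. The search for an arbitrary fixed point leaves a worst-case residual of order at least $1/\sqrt{n(1+P_n)}$. A restarted Halpern iteration matches this bound for constant tolerances and for $\rho_n=(n+1)^{-a}$ with $0<a<1$ (Theorems 3.1 and 3.2).
2. If a nonradial $f$ must also be minimized to a small fixed accuracy, starting from its unconstrained minimizer, the optimal residual has order $1/(1+P_n)$ (Theorems 4.1 and 4.2).
3. Suppose that $\sum_n\rho_n<\infty$ and that, for each $N$, (2) holds for all large $n$. Then, for every $f$, the algorithm fails to solve (1) for some $N$. Its worst-case residual is also at least of order $n^{-1/2}$ (Theorem 5.1).

The lower bounds concern deterministic algorithms in infinite dimensions. The optimal orders in the first two results compare as follows.

| Tolerances | Fixed point search | Problem (1) |
|---|---|---|
| $\rho_n=\rho$ | $1/(\sqrt n+\sqrt\rho\,n)$ | $1/(1+\rho n)$ |
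| $\rho_n=(n+1)^{-a}$, $0<a<1$ | $n^{-1+a/2}$ | $n^{-1+a}$ |
| $\sum_n\rho_n<\infty$ | $n^{-1/2}$ | not solvable |

The lower bounds in [8,12] allow arbitrary queries and therefore stop at $1/n$. Gu and Yang [4] use planar rotations to obtain the order $n^{-1/2}$ for one particular iteration, and our first example is also a rotation. The closest argument to ours is that of Jia, Shehu, and Yao [9, Proposition 7.2]. They modify an operator outside the convex hull of its history to show that the history cannot certify a small residual at an extrapolated point. We use modifications of this kind quantitatively and accumulate their effects over the whole run.

Section 2 fixes the notation and the model. Sections 3, 4, and 5 prove the three results in turn, and Section 6 lists remaining questions.

## 2 Mathematical Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space. We write $B(x,R)$ for a closed ball, $d(x,C)$ for the distance to a set, and $P_C$ for the projection onto a closed convex set. The function $f\colon H\to\mathbb R$ is $c$-strongly convex, and $\nabla f$ is $L$-Lipschitz continuous. Thus, (1) has a unique solution.

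### 2.1 Nonexpansivity and extension

We call two pairs $(x,y),(x',y')\in H\times H$ *compatible* if $\|y-y'\|\le\|x-x'\|$. In terms of $g:=x-y$ and $g':=x'-y'$, this means

$$2\langle g-g',x-x'\rangle\ge\|g-g'\|^2.\tag{3}$$

In particular, $I-N$ is monotone when $N$ is nonexpansive.

**Lemma 2.1 (Kirszbraun–Valentine [14])** *Every set of pairwise compatible pairs is contained in the graph of a nonexpansive mapping from $H$ to $H$.*

The triangle inequality gives the following.

**Lemma 2.2** *Let $w$ lie on the segment $[x,x']$. If $(w,w')$ is compatible with both $(x,y)$ and $(x',y')$, then these two pairs are compatible. The resulting inequality is strict if either given inequality is strict.*

We also use these standard facts [1].

- The mapping $\frac L2I-\nabla f$ is $\frac L2$-Lipschitz continuous, and $\alpha I-\nabla f$ is $(\alpha-c)$-Lipschitz continuous for $\alpha\ge L$.
- For a continuous convex $\phi$, let $\mathrm{prox}_\phi(x)$ be the minimizer of $\phi+\frac12\|\cdot-x\|^2$. Both $\mathrm{prox}_\phi$ and $I-\mathrm{prox}_\phi$ are firmly nonexpansive, and $\mathrm{Fix}(\mathrm{prox}_\phi)=\operatorname{Argmin}\phi$.
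- If $\|x_n-N(x_n)\|\to0$, every weak cluster point of $(x_n)$ belongs to $\mathrm{Fix}(N)$.

### 2.2 Algorithms and runs

An *algorithm* consists of a point $x_0$ and a deterministic rule that produces the query $x_{n+1}$ from the answers $N(x_0),\dots,N(x_n)$. It may depend arbitrarily on $f$ and $(\rho_n)$. No linear span condition is imposed.

The algorithm is *tolerant* if (2) holds for all $n$ and all nonexpansive $N$ having a fixed point. It is *eventually tolerant* if, for each such $N$, (2) holds for all sufficiently large $n$.

A *run* is a finite sequence $(x_i,y_i)_{i\le t}$ of pairwise compatible pairs in which the $x_i$ are the queries made in response to the answers $y_i$. Its residuals are $\|x_i-y_i\|$. A point $p$ is a *witness* of the run if

$$\|y_i-p\|<\|x_i-p\|\quad(i\le t).$$

By Lemma 2.1, a run with a witness $p$ is generated by a nonexpansive mapping that fixes $p$. Hence, it satisfies (2) if the algorithm is tolerant.

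## 3 Search for a Fixed Point

### 3.1 A lower bound and a matching algorithm

We first disregard the objective function.

**Theorem 3.1** *Let $n\ge1$, $D>0$, and $x_0\in H$. There is a nonexpansive $N$ with $d(x_0,\mathrm{Fix}(N))=D$ on which every tolerant algorithm starting from $x_0$ satisfies*

$$\min_{i\le n}r_i\ge\frac{D}{14\sqrt{n(1+P_n)}}.$$

The mapping does not depend on the algorithm. An algorithm may well guess its fixed point. It cannot query that point, because another mapping with the same history would then violate (2).

The following algorithm restarts Halpern's iteration whenever continuing it might violate (2). Restarts based on the residual were used in [3] for a different purpose, namely linear convergence under stronger assumptions.

**Algorithm 3.1**

*Step 0.* Choose $x_0\in H$, and set $u:=x_0$, $k:=0$, and $n:=0$.

*Step 1.* Evaluate $N(x_n)$. If $\|u-N(u)\|>(1+\rho_n)r_n$, set $u:=x_n$ and $k:=0$.

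*Step 2.* Compute
$$x_{n+1}:=\frac{u+(k+1)N(x_n)}{k+2}.$$
Increase $k$ and $n$ by one, and return to Step 1.

**Theorem 3.2** *Algorithm 3.1 is tolerant. For $n\ge1$, $D:=d(x_0,\mathrm{Fix}(N))$, and $\rho:=\min_{i<n}\rho_i$, it satisfies*

$$r_n\le\frac{100D}{\sqrt{n(1+\rho n)}}.$$

The two theorems agree up to a constant whenever $P_n=O(1+n\min_{i<n}\rho_i)$, which covers every row of the table. They also show that the unrestricted optimal rate $O(1/n)$ requires the average tolerance $P_n/n$ to stay away from zero.

### 3.2 Proof of Theorem 3.1

We prove a local statement that will be reused in Section 5. Given $n\ge1$ and $\Lambda\ge1$, put

$$\sigma:=1+2\Lambda^2(1+3P_n),\qquad q:=\sqrt{1-\frac1{8n}},\qquad \kappa:=\frac1{\sqrt{8n\sigma}},\tag{4}$$

and assume that $\sigma\le24n$. Then $1-q\le\kappa\le1+q$, so $\kappa=|1-qe^{\mathrm i\omega}|$ for some $\omega$. Choose a linear isometry $J$ of $H$ with $J^2=-I$, and set

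$$U:=(\cos\omega)I+(\sin\omega)J,\qquad G:=I-qU.$$

Both $U$ and $G/\kappa$ are surjective isometries. Moreover, $\|x-Ux/q\|=\kappa\|x\|/q$ and $1-q^2=\sigma\kappa^2$.

**Lemma 3.1** *Let $N$ be nonexpansive with $N(x)=o+qU(x-o)$ on $B(o,R)$. Apply an algorithm to $N$, and suppose that the following hold for some $s\le n$:*

(a) *$\|x_i-o\|\ge R$ for $i\le s$;*

(b) *every run that extends $(x_i,N(x_i))_{i\le s}$ and has a witness in $B(o,R)$ satisfies (2) at all indices $i\ge s$;*

(c) *$r_i\le\Lambda\kappa R$ whenever $s\le i<n$ and $o\notin\{x_0,\dots,x_i\}$.*

*Then $r_i\ge\kappa R/2$ for all $i\le n$.*

*Proof* Translate so that $o=0$. By Lemma 2.2, $\|N(x)\|<\|x\|$ for $x\ne0$. We also have

$$\|x-N(x)\|\ge\kappa\min\{\|x\|,R\}\quad(x\in H).\tag{5}$$

Indeed, if $\|x-N(x)\|<\kappa R$, then $x-N(x)=Gw$ with $\|w\|<R$. Monotonicity gives $\langle\tau Gv,w+\tau v-x\rangle\ge0$ for every $v$ and all small $\tau$ of either sign. Hence, $x=w$.

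Put $R_i:=\min\{R,\|x_0\|,\dots,\|x_i\|\}$ and $m_i:=r_i^2-\kappa^2R_i^2\ge0$. We claim that, if $s\le i<n$ and $R_i>0$, then

$$(\sigma-1)\kappa^2\Big(R_i^2-R_{i+1}^2-\frac{R^2}{4n}\Big)\le m_i-m_{i+1}+3\rho_ir_i^2.\tag{6}$$

If $R_{i+1}=R_i$, the origin is a witness of the run through $i+1$. Condition (b) gives $r_{i+1}^2\le(1+3\rho_i)r_i^2$, and (6) follows.

Otherwise, $R_{i+1}=\|x_{i+1}\|$ and $m_{i+1}=0$, so the right side of (6) is nonnegative. If $R_{i+1}>q^2R_i$, the left side is nonpositive because $1-q^4\le1/(4n)$.

It remains to consider $x:=x_{i+1}$ with $\|x\|\le q^2R_i$. We construct another possible answer at $x$. For $j\le i$, let $w_j:=x_j$ if $\|x_j\|\le R$, and otherwise let $w_j$ be the point of norm $R$ on $[x,x_j]$. Choose a unit vector $v$ orthogonal to $x$, $Ux$, and all $x_j$, $N(x_j)$, $Uw_j$ with $j\le i$. Define

$$y:=\frac{Ux}q+\eta v,\qquad \eta:=\sqrt{(1-q^2)\Big(R_i^2-\frac{\|x\|^2}{q^2}\Big)}\ \ge(1-q^2)R_i.$$

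Expanding the squares gives

$$\|x-w_j\|^2-\|y-qUw_j\|^2=(1-q^2)(\|w_j\|^2-R_i^2)\ge0.$$

By Lemma 2.2, $(x,y)$ is compatible with all earlier pairs.

The point $Rv$ is a witness of the resulting run. For the earlier pairs, this follows from orthogonality and $\|N(x_j)\|<\|x_j\|$. For the new pair,

$$\|x-Rv\|^2-\|y-Rv\|^2=2R\eta-(1-q^2)R_i^2>0.$$

Therefore, (b) yields

$$(1+3\rho_i)r_i^2\ge\|x-y\|^2=\kappa^2R_i^2+(\sigma-1)\kappa^2\Big(R_i^2-\frac{R_{i+1}^2}{q^2}\Big).$$

The last parenthesis is at least $q^2R_i^2-R_{i+1}^2\ge R_i^2-R_{i+1}^2-R^2/(4n)$. This proves (6).

By (a), $R_s=R$. If $s\le j<n$ and $R_j>0$, summing (6) from $s$ to $j$ and using (c) gives

$$R^2-R_{j+1}^2-\frac{R^2}4\le\frac{\Lambda^2R^2(1+3P_n)}{\sigma-1}=\frac{R^2}2.$$

Induction shows that $R_n\ge R/2$, and (5) completes the proof. □

*Proof of Theorem 3.1.* Take $\Lambda:=1$ and $R:=D$, so that $\sigma=3+6P_n\le9n$. Translate so that $\|x_0\|=R$.

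The modulus $|1+\tau(1-qe^{\mathrm i\omega})|$ increases strictly from $1$ to $\infty$ for $\tau\ge0$. Hence, every $x\notin B(0,R)$ is uniquely of the form $w+\tau Gw$ with $\|w\|=R$ and $\tau>0$. For $x\in B(0,R)$, put $w:=x$ and $\tau:=0$. Define $N(x):=x-Gw$.

For two points $x,x'$, we have $\langle Gw-Gw',\tau Gw\rangle\ge0$, because $\tau>0$ implies $\|Gw\|\ge\|Gw'\|$. The same holds with the points exchanged. Since $qU$ is nonexpansive,

$$2\langle Gw-Gw',x-x'\rangle\ge2\langle Gw-Gw',w-w'\rangle\ge\|Gw-Gw'\|^2.$$

Thus, $N$ is nonexpansive by (3). It equals $qU$ on $B(0,R)$, its only fixed point is $0$, and its residual never exceeds $\kappa R$. Lemma 3.1 with $s=0$ gives

$$\min_{i\le n}r_i\ge\frac{D}{2\sqrt{8n(3+6P_n)}}\ge\frac D{14\sqrt{n(1+P_n)}}.\qquad\square$$

### 3.3 Proof of Theorem 3.2

The first inequality below is the known potential estimate for Halpern's iteration (see [3,11,12]). We include its short proof.

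**Lemma 3.2** *Let $v_0:=u$, $v_{k+1}:=(u+(k+1)N(v_k))/(k+2)$, and $g_k:=v_k-N(v_k)$. Then*

$$\langle g_k,u-v_k\rangle\ge\frac k2\|g_k\|^2,\qquad\|u-v_k\|\le\frac k2\|g_0\|,\qquad\|g_k\|\le\|g_0\|.$$

*Proof* Put $V_k:=\frac{k(k+1)}2\|g_k\|^2+(k+1)\langle g_k,v_k-u\rangle$. The recursion and (3) give

$$V_k-V_{k+1}=(k+1)(k+2)\Big(\langle g_{k+1}-g_k,v_{k+1}-v_k\rangle-\tfrac12\|g_{k+1}-g_k\|^2\Big)\ge0.$$

Thus, $V_k\le V_0=0$. The second inequality follows by induction from $\|v_{k+1}-u\|\le\frac{k+1}{k+2}(\|v_k-u\|+\|g_0\|)$. The third follows from the first two. □

*Proof of Theorem 3.2.* After Step 1, Lemma 3.2 gives $r_{n+1}\le\|u-N(u)\|\le(1+\rho_n)r_n$, so the algorithm is tolerant. All iterates lie within distance $D$ of the fixed point nearest to $x_0$. We may assume that $\varepsilon:=r_n>0$, and we note that $\varepsilon\le2D$.

Cut $x_0,\dots,x_n$ into *pieces* at the restarts occurring before time $n$. The residuals at the ends of the pieces are nonincreasing.

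Consider a piece of $k$ steps from $u$ to $u'$, with residual vectors $g$ and $g'$ at its ends. Put $w:=u-u'$ and $\delta:=\ln(\|g\|/\|g'\|)$. Monotonicity and Lemma 3.2 give

$$\langle g,w\rangle\ge\langle g',w\rangle\ge\frac k2\|g'\|^2,\qquad\frac k2\|g'\|\le\|w\|\le\frac k2\|g\|.\tag{7}$$

The cosine of the angle between $w$ and either $g$ or $g'$ is therefore at least $e^{-2\delta}$. Hence, $w/\|w\|$ is within $2\sqrt\delta$ of both $g/\|g\|$ and $g'/\|g'\|$.

Group consecutive pieces into *blocks*. A block ends as soon as its sum of $\sqrt\delta$ reaches $1/4$, or when no pieces remain. Let $e$ be the unit residual direction at the start of a block. Every piece of the block except the final one satisfies $\|w/\|w\|-e\|\le1$, and hence $\langle w,e\rangle\ge\|w\|/2$. The sum of these vectors $w$ has norm at most $2D$, so their lengths total at most $4D$. The final piece adds at most $2D$. By (7), a block ending with residual $r$ contains at most $12D/r$ steps.

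Suppose that every block except the last has $\sum\delta\ge\lambda>0$. Summing a geometric series gives

$$n\le\frac{12D}\varepsilon\Big(1+\frac1{1-e^{-\lambda}}\Big)\le\frac{12D}\varepsilon\Big(2+\frac1\lambda\Big).\tag{8}$$

Each of these blocks has at most $12D/\varepsilon$ pieces and satisfies $\sum\sqrt\delta\ge1/4$. By the Cauchy–Schwarz inequality, we may take $\lambda=\varepsilon/(192D)$. Then (8) gives $\varepsilon\sqrt n\le49D$.

If $\rho>0$, each piece of these blocks ends with a restart and has $\delta\ge\ln(1+\rho)$. We may therefore also take $\lambda=\sqrt\rho/5\le\sqrt{\ln(1+\rho)}/4$. Then (8) gives $\varepsilon\sqrt\rho\,n\le84D$.

Together, these bounds give $\varepsilon^2n(1+\rho n)\le(49^2+84^2)D^2\le(100D)^2$. □

## 4 Optimization over the Fixed Point Set

### 4.1 The additional cost of the objective function

Algorithm 3.1 is fast because it takes long steps in nearly the direction $N(x)-x$. Minimizing $f$ requires motion in other directions, and (2) restricts such motion much more severely.

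**Theorem 4.1** *Let $x_0,p\in H$ be such that $\nabla f(p)$ and $p-x_0$ are linearly independent. There are $c_1,\delta>0$, depending only on $f$, $x_0$, and $p$, with the following property. For every $n$, there is a nonexpansive $N$ for which $p$ solves (1) and every tolerant algorithm starting from $x_0$ satisfies*

$$r_i\ge\frac{c_1}{1+P_n}\quad\text{or}\quad f(x_i)\ge f(p)+\delta\qquad\text{for each }i\le n.$$

Such a point $p$ exists unless $f$ is *radial*, that is, a function of $\|x-x_0\|$ alone.

The bound is attained by a damped method of hybrid steepest descent type (compare [13,15]). It follows the regularization path from the unconstrained minimizer.

**Algorithm 4.1**

*Step 0.* Choose $\theta\in(0,c/(2L)]$, and put $\lambda_n:=c\theta P_n/4$ and $\alpha_n:=\rho_n/(\lambda_{n+1}+L)$. Let $x_0$ be the minimizer of $f$ over $H$, and set $n:=0$.

*Step 1.* Compute
$$x_{n+1}:=x_n-\alpha_n\Big(\frac{\lambda_{n+1}}2\big(x_n-N(x_n)\big)+\nabla f(x_n)\Big).$$
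Increase $n$ by one, and repeat Step 1.

**Theorem 4.2** *Algorithm 4.1 is tolerant. Let $x^\star$ solve (1), and put $D_\star:=\|\nabla f(x^\star)\|/c$. For all $n$,*

$$r_n\le\frac{6D_\star}{1+c\theta P_n/(4L)},\qquad f(x_n)-f(x^\star)\le\frac{2\theta^2L^2D_\star^2}c.$$

*If $\sum_n\rho_n=\infty$, then $(x_n)$ converges strongly to $x^\star$.*

For small $\theta$, the objective error on the instances of Theorem 4.1 is below $\delta$. The order $1/(1+P_n)$ is therefore optimal for every tolerance sequence. For constant $\rho>0$ and small $\varepsilon$, a residual $\varepsilon$ thus costs on the order of $1/(\rho\varepsilon)$ evaluations in Problem (1), compared with $1/(\sqrt\rho\,\varepsilon)$ in Section 3.

### 4.2 Proof of Theorem 4.1

**Lemma 4.1** *Let $G:=I-M$ be $\gamma$-Lipschitz continuous, where $0<\gamma\le1/2$. Let $x=w+\Delta\nu$ with $\Delta\ge0$, $\|\nu\|=1$, and $\langle G(w),\nu\rangle\ge2\gamma\|G(w)\|$. Then*
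$$\|x-M(w)\|\ge\|G(x)\|+\gamma\Delta.$$

*Proof* Squaring shows that $\|x-M(w)\|=\|G(w)+\Delta\nu\|\ge\|G(w)\|+2\gamma\Delta$. Moreover, $\|G(w)\|\ge\|G(x)\|-\gamma\Delta$. □

*Proof of Theorem 4.1.* Put $e:=\nabla f(p)/\|\nabla f(p)\|$. By linear independence, there is a unit vector $\nu$ with

$$2\gamma:=-\langle\nu,e\rangle>0,\qquad2\beta:=\langle\nu,p-x_0\rangle>0.$$

Set $\delta:=c\beta^2/4$, $c_1:=\gamma\min\{\beta,\delta/\|\nabla f(p)\|\}$, and $\varepsilon:=c_1/(1+P_n)$. Define

$$N(x):=x+\min\big\{\varepsilon,\ \gamma\max\{0,\langle e,p-x\rangle\}\big\}\,e.$$

This mapping is nonexpansive, and $I-N$ is $\gamma$-Lipschitz continuous. Its fixed point set is $\{x:\langle e,x-p\rangle\ge0\}$, so $p$ solves (1).

Let $b_i:=\max_{j\le i}\langle\nu,x_j-x_0\rangle$ and $W_i:=\{x:\langle\nu,x-x_0\rangle\le b_i\}$. The nonexpansive mapping $N\circ P_{W_i}$ fixes $x_0+\tau e$ for large $\tau$, and it produces the same queries $x_0,\dots,x_{i+1}$ as $N$. Applying (2) to it and using Lemma 4.1 gives

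$$r_{i+1}+\gamma(b_{i+1}-b_i)\le(1+\rho_i)r_i.$$

Since all residuals of $N$ are at most $\varepsilon$, summation yields $\gamma b_n\le\varepsilon(1+P_n)\le\gamma\beta$. Hence, $\|x_i-p\|\ge\beta$ for $i\le n$.

If $r_i<\varepsilon$, then $\langle e,p-x_i\rangle<\varepsilon/\gamma$, and strong convexity gives

$$f(x_i)-f(p)\ge-\frac\varepsilon\gamma\|\nabla f(p)\|+\frac c2\beta^2\ge\delta.\qquad\square$$

### 4.3 Proof of Theorem 4.2

Put $A:=(I-N)/2$, $T_n:=\lambda_n+L$, $F_n:=\lambda_{n+1}A+\nabla f$, and $S_n:=I-\alpha_nF_n$, so that $x_{n+1}=S_n(x_n)$. We have

$$S_n=\alpha_n\lambda_{n+1}(I-A)+\big((1-\alpha_n\lambda_{n+1})I-\alpha_n\nabla f\big)$$

and $1-\alpha_n\lambda_{n+1}\ge\alpha_nL$. By Subsection 2.1, $S_n$ is $(1-c\alpha_n)$-Lipschitz continuous. Consequently,

$$\|F_n(x_{n+1})\|\le(1-c\alpha_n)\|F_n(x_n)\|.\tag{9}$$

The mapping $Q:=LA-\nabla f=(\frac L2I-\nabla f)-\frac L2N$ is $L$-Lipschitz continuous. Define

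$$E_n:=\lambda_nA(x_n)+\nabla f(x_n)=T_nA(x_n)-Q(x_n),\qquad b_n:=\|Q(x_n)\|.$$

We first show by induction that

$$\|E_n\|\le\theta b_n.\tag{10}$$

This holds for $n=0$ because $E_0=0$. If it holds for $n$, then

$$(1-\theta)b_n\le T_n\|A(x_n)\|\le(1+\theta)b_n.\tag{11}$$

We have $F_n(x_n)=E_n+(c\theta\rho_n/4)A(x_n)$, $\theta\le1/2$, and $T_{n+1}\le9T_n/8$. Therefore,

$$\|F_n(x_n)\|\le\theta b_n\Big(1+\frac{c\rho_n(1+\theta)}{4T_n}\Big)\le\theta b_n\Big(1+\frac{c\alpha_n}2\Big).$$

Also, $E_{n+1}=F_n(x_{n+1})$ and $b_{n+1}\ge b_n-L\alpha_n\|F_n(x_n)\|$. By (9) and $\theta L\le c/2$,

$$\|E_{n+1}\|-\theta b_{n+1}\le\Big(1-\frac{c\alpha_n}2\Big)\|F_n(x_n)\|-\theta b_n\le0.$$

This proves (10).

Inequalities (10) and (11) give $\|E_n\|\le T_n\|A(x_n)\|$, and hence $\|F_n(x_n)\|\le T_{n+1}\|A(x_n)\|$. Thus, $\|x_{n+1}-x_n\|\le\rho_nr_n/2$. Since $I-N$ is $2$-Lipschitz continuous, (2) follows.

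Next, $\|x_0-x^\star\|\le D_\star$ and $S_n(x^\star)=x^\star-\alpha_n\nabla f(x^\star)$. Induction gives $\|x_n-x^\star\|\le D_\star$, so $b_n\le\|Q(x^\star)\|+LD_\star\le2LD_\star$. By (11), $r_n\le3b_n/T_n$, which is the asserted residual bound. Monotonicity of $A$ and strong convexity give

$$f(x_n)-f(x^\star)\le\langle E_n,x_n-x^\star\rangle-\frac c2\|x_n-x^\star\|^2\le\frac{\|E_n\|^2}{2c},$$

and (10) yields the objective bound.

Finally, suppose that $\sum_n\rho_n=\infty$. Then $r_n\to0$ and $\sum_n\alpha_n=\infty$. All weak cluster points of $(x_n)$ are fixed points, so $\limsup_n\langle\nabla f(x^\star),x^\star-x_n\rangle\le0$. Moreover,

$$\|x_{n+1}-x^\star\|^2\le(1-c\alpha_n)\|x_n-x^\star\|^2+2\alpha_n\langle\nabla f(x^\star),x^\star-x_{n+1}\rangle.$$

For any $\varepsilon>0$, the last term is eventually at most $c\alpha_n\varepsilon$. Iterating the inequality, as in [6], gives $\limsup_n\|x_n-x^\star\|^2\le\varepsilon$. □

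## 5 Eventually Monotone Residuals

### 5.1 Finitely many exceptions do not help

The expectation in [6, Remark 3.2] concerns only large $n$. An eventually tolerant algorithm may violate (2) by any amount and any finite number of times, depending on $N$. The preceding lower bounds therefore do not apply to it.

**Theorem 5.1** *Suppose that $\sum_n\rho_n<\infty$, and consider an eventually tolerant algorithm. Let $\mathcal N$ be the class of nonexpansive mappings with a fixed point in $B(x_0,1)$.*

(i) *For every $f$ as in Section 2, there is $N\in\mathcal N$ for which $(x_n)$ does not converge strongly to the solution of (1).*

(ii) *There is $c_2>0$, depending on the algorithm and the tolerances, such that, for every large $n$, some $N\in\mathcal N$ gives $\min_{i\le n}r_i\ge c_2/\sqrt n$.*

Together with Theorem 4.2, this gives a complete criterion.

**Corollary 5.1** *For every $f$ as in Section 2 and every $(\rho_n)\subset[0,1]$, the following are equivalent:*

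(a) *some tolerant algorithm converges strongly to the solution of (1) for every nonexpansive $N$ with a fixed point;*

(b) *some eventually tolerant algorithm does so;*

(c) $\sum_n\rho_n=\infty$.

Radial objective functions are included. For $f=\frac12\|\cdot-x_0\|^2$, the regularization path $\lambda\mapsto(I+\lambda(I-N))^{-1}(x_0)$ converges to the solution with a nonincreasing residual [1, Chapter 23]. The corollary shows that no algorithm reproduces these two properties for all $N$, even eventually.

### 5.2 Proof of Theorem 5.1

Put $K:=\prod_n(1+\rho_n)<\infty$, and let $\Omega$ be the interior of $B(x_0,1)$. We first find a history after which exceptions are no longer available.

**Lemma 5.1** *There is a run $\mathcal R=(x_i,y_i)_{i\le t}$ with a witness in $\Omega$ such that every run extending $\mathcal R$ and having a witness in $\Omega$ satisfies (2) at all indices $i\ge t$.*

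*Proof* Any $y_0\in\Omega\setminus\{x_0\}$ is a witness of the run $(x_0,y_0)$. If the lemma were false, we could extend this run indefinitely, each time adding a violation of (2) and retaining a witness in $\Omega$.

Let $\bar p$ be a weak cluster point of these witnesses. Each set $\{p:\|y_i-p\|\le\|x_i-p\|\}$ is a closed halfspace, so $(\bar p,\bar p)$ is compatible with every pair. Lemma 2.1 then gives one mapping in $\mathcal N$ with infinitely many violations, a contradiction. □

The witnesses of $\mathcal R$ form an open set, so we may choose one, $p\in\Omega$, with $\nabla f(p)\ne0$. Choose $d>0$ such that $B_0:=B(p,d)\subset\Omega$ and

$$\|y_i-y\|<\|x_i-x\|\qquad(x,y\in B_0,\ i\le t).\tag{12}$$

In particular, $x_0,\dots,x_t\notin B_0$.

*Proof of Theorem 5.1(i).* Assume that the algorithm converges strongly to the solution for all $N\in\mathcal N$. We let its residual become small, move the solution, and show that the algorithm cannot follow.

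*Step 1: a first mapping.* Put $\gamma:=1/(20K^2)$ and $M_\phi:=(1-\gamma)I+\gamma\,\mathrm{prox}_\phi$. Then $M_\phi$ is nonexpansive, $I-M_\phi$ is $\gamma$-Lipschitz continuous, and

$$\|x-v\|^2-\|M_\phi(x)-v\|^2\ge\gamma^{-1}\|x-M_\phi(x)\|^2\qquad(v\in\operatorname{Argmin}\phi).\tag{13}$$

Let $e:=\nabla f(p)/\|\nabla f(p)\|$ and

$$C:=\{x\in B(p,d/2):\langle e,x-p\rangle\ge0\},\qquad\phi_0:=\tfrac12d(\cdot,C)^2.$$

The mapping $M_{\phi_0}=I-\frac\gamma2(I-P_C)$ sends $B_0$ into itself. By (12) and Lemma 2.1, some nonexpansive $N_0$ agrees with $\mathcal R$ and equals $M_{\phi_0}$ on $B_0$.

If $x'\in\partial B_0$, then $\langle x'-N_0(x'),x'-p\rangle\ge\frac\gamma2d(x',C)^2\ge\gamma d^2/8$. Monotonicity along rays from $p$ therefore gives

$$\|x-N_0(x)\|\ge\gamma d/8\qquad(x\notin B_0).\tag{14}$$

Thus, $\mathrm{Fix}(N_0)=C$, and the solution of (1) is $p$. We also have

$$\inf_{v\in C}\big(\|x-v\|-\|N_0(x)-v\|\big)>0\qquad(x\notin C).\tag{15}$$

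For $x\in B_0$, this follows from (13). For $x\notin B_0$, apply (13) at the point where $[v,x]$ meets $\partial B_0$, whose residual is at least $\gamma d/4$, and use the triangle inequality.

Apply the algorithm to $N_0$. By assumption, $x_n\to p$. Let $a$ be the first query in $C$ if there is one, and let $a:=p$ otherwise.

*Step 2: a new fixed point set.* We choose $z,z'$ and $h\in(0,d/20]$ such that $C':=\mathrm{conv}(B(z,h)\cup\{z'\})$ satisfies

$$C'\subset C,\quad a\notin C',\quad\|a-z\|<7h,\quad\|z'-z\|>9h,\quad z'=\operatorname*{argmin}_{C'}f.\tag{16}$$

Let $e'$ be a unit vector orthogonal to $e$ and $a-p$.

If $a=p$, take $z:=p+2he$ and $z':=p+9he'$. For $y\in B(z,h)$,
$$\langle\nabla f(z'),y-z'\rangle\ge h\|\nabla f(p)\|-99Lh^2,$$
which is positive for small $h$. The only point of $C'$ with $\langle e,\cdot-p\rangle=0$ is $z'$. Hence, (16) holds.

If $a\ne p$, put $z_0:=p+\frac d4(e+e')$, so that $B(z_0,d/8)\subset C$ and $\|z_0-a\|<7d/8$. Take $z':=p$, $z:=a+\tau(z_0-a)$, and $h:=\tau d/8$ with small $\tau>0$. The only point of $C'$ with $\langle e',\cdot-p\rangle=0$ is $p$. Again, (16) holds.

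*Step 3: a small perturbation.* Call an index $i$ *old* if $x_i\notin B(z,7h)$ and none of $x_0,\dots,x_i$ lies in $C$. There are finitely many old indices, and they include $0,\dots,t$. By (15), there is $\mu\in(0,h]$ such that

$$\|N_0(x_i)-y\|<\|x_i-x\|\qquad(i\text{ old},\ v\in C,\ x,y\in B(v,\mu)).\tag{17}$$

Put $\eta:=\gamma\mu/(3K)$. If some query lies in $C$, let $s$ be the first such index. Otherwise, choose $s$ beyond all old indices with $r_s\le\eta$. Choose $\zeta\in(0,\eta]$ with $\zeta\le d(x_i,C)$ for all $i\le s$ such that $x_i\notin C$. Define

$$\phi:=\max\Big\{\phi_0,\ \frac{\zeta^2}{16d}\,d(\cdot,C')\Big\}.$$

If $x\in B_0$ and $d(x,C)\ge\zeta$, then $\phi=\phi_0$ at $\mathrm{prox}_{\phi_0}(x)$. Since $\phi\ge\phi_0$, this implies $M_\phi(x)=M_{\phi_0}(x)$.

Let $N:=M_\phi$ on $B_0$ and $N:=N_0$ elsewhere. The two definitions agree on $\partial B_0$, so $N$ is nonexpansive by Lemma 2.2. Its fixed point set is $C'$, and the new solution is $z'$. For $x\in C$, we have $\|x-N(x)\|\le\sqrt{2\phi(x)}\le\zeta$.

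From now on, the algorithm is applied to $N$. The queries $x_0,\dots,x_s$ and the old answers are unchanged. None of these queries lies in $C'$, those with indices that are not old lie in $B(z,7h)$, and $r_s\le\eta$.

*Step 4: confinement.* Put $b_j:=\max\{7h,\|x_s-z\|,\dots,\|x_j-z\|\}$. We prove by induction that, for $j\ge s$,

$$x_0,\dots,x_j\notin C',\qquad r_j+\gamma(b_j-7h)\le r_s+\sum_{i=s}^{j-1}\rho_ir_i.\tag{18}$$

This is clear for $j=s$. Assume it for $j$. By (13) and (15), $z$ is a witness of every run on $N$ whose queries avoid $C'$. Lemma 5.1 thus gives

$$r_j\le Kr_i\quad(t\le i\le j),\qquad(1+\rho_j)r_j\le r_s+\sum_{i=s}^j\rho_ir_i\le K\eta.\tag{19}$$

In particular, $b_j\le7h+K\eta/\gamma\le8h$. All queries through $j$ with indices that are not old lie in $B(z,b_j)\subset B_0$. Write $x:=x_{j+1}$.

Suppose that $x\in C'$. Choose a unit vector $v$ orthogonal to all $x-x_i$ and $x-N(x_i)$ with $i\le j$, and put $y:=x+3r_jv$. Then $y\in B(x,\mu)\subset\Omega$. If $i\le j$ is not old, (13) and (19) give

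$$\|x_i-x\|^2-\|N(x_i)-x\|^2\ge20K^2r_i^2>9r_j^2.$$

Hence, $\|N(x_i)-y\|<\|x_i-x\|<\|x_i-y\|$. Together with (17), this shows that answering $y$ at $x$ produces a run with witness $y$. Its last residual is $3r_j>(1+\rho_j)r_j$, contrary to Lemma 5.1.

Therefore, $x\notin C'$, and Lemma 5.1 gives $r_{j+1}\le(1+\rho_j)r_j\le K\eta$. By (14), $x\in B_0$, and so

$$d(x,C)\le\max\{\zeta,2r_{j+1}/\gamma\}\le2\mu/3.$$

If $\|x-z\|\le b_j$, then (18) holds for $j+1$. Otherwise, define

$$\Delta:=\min\{\|x-z\|-b_j,\ 3K\eta\},\qquad W:=B(z,\|x-z\|-\Delta),$$

and put $w:=P_W(x)$ and $y:=M_\phi(w)$. Since $\|w-y\|\le r_{j+1}+\gamma\Delta$,

$$(1-\gamma)\Delta-K\eta\le\|x-y\|\le5K\eta\le\mu/3.\tag{20}$$

The pair $(x,y)$ is compatible with the old pairs by (17). It is compatible with the other earlier pairs because it and they lie on the graph of $M_\phi\circ P_W$. Moreover, $\|y-z\|\le\|w-z\|<\|x-z\|$, so $z$ remains a witness. Lemma 5.1 yields

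$$\|x-y\|\le(1+\rho_j)r_j\le K\eta.$$

By (20), this excludes $\Delta=3K\eta$. Hence, $\Delta=b_{j+1}-b_j$ and $\|w-z\|=b_j\le8h$.

The mapping $I-M_\phi$ is monotone and vanishes on $B(z,h)$, so $\langle w-y,w-z\rangle\ge h\|w-y\|$. Since $1/8\ge2\gamma$, Lemma 4.1 applies with $\nu=(w-z)/b_j$ and gives

$$r_{j+1}+\gamma(b_{j+1}-b_j)\le\|x-y\|\le(1+\rho_j)r_j.$$

This completes the induction.

All queries from $s$ onward therefore lie in $B(z,8h)$, while the solution $z'$ satisfies $\|z'-z\|>9h$. This contradicts our assumption. □

*Proof of Theorem 5.1(ii).* Use (4) with $\Lambda:=2K$. The number $\sigma$ is bounded independently of $n$, so $\sigma\le24n$ for large $n$. Put $R:=d/16$ and $\ell:=2\kappa R$. It suffices to find $N\in\mathcal N$ with $r_i\ge\kappa R/2$ for $i\le n$.

Consider the pairs

$$\Sigma:=\Big\{\Big(p+\frac d2u,\ p+\Big(\frac d2-\ell\Big)u\Big):\|u\|=1\Big\}.$$

Any nonexpansive mapping whose graph contains $\Sigma$ has residual at least $\ell$ outside $B(p,d/2)$, by monotonicity along rays from $p$. Its residual is at most $\ell$ on $B(p,d/2)$. Indeed, a residual vector $g$ there with $\|g\|>\ell$ would violate (3) against the pair of $\Sigma$ with $u=g/\|g\|$.

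By (12) and Lemma 2.1, the graph of some $N_0\in\mathcal N$ contains $\mathcal R$, $\Sigma$, and $(p,p)$. If the queries $x_0,\dots,x_n$ on $N_0$ avoid $B(p,d/2)$, we are done. Otherwise, let $x_s$ be the first one in that ball, so that $t<s\le n$. Choose $o$ with $\|o-p\|=R$ and $\|x_s-o\|\ge R$.

For $x\in B(o,R)$, put $g:=G(x-o)$, with $G$ as in Subsection 3.2. Then $\|g\|\le\ell/2$ and $\|x-p\|\le2R$. For every unit vector $u$,

$$2\Big\langle\ell u-g,\ \frac d2u-(x-p)\Big\rangle\ge2\Big(\frac{\ell d}4-3\ell R\Big)=2\ell R\ge\|\ell u-g\|^2,$$

where we used $\kappa\le1/4$. Thus, the pairs $(x,o+qU(x-o))$ with $x\in B(o,R)$ are compatible with $\Sigma$. By Lemma 2.2, they are also compatible with $(x_i,N_0(x_i))$ for $i<s$.

Let $N$ be a nonexpansive extension of these three sets of pairs. It fixes $o\in\Omega$, produces the same queries through $x_s$, and has $r_s\le\ell$. Condition (a) of Lemma 3.1 holds by construction, and condition (b) holds by Lemma 5.1. Until $o$ is queried, it is a witness, so $r_i\le Kr_s\le\Lambda\kappa R$. This is condition (c), and Lemma 3.1 completes the proof. □

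## 6 Conclusion and Future Work

For deterministic algorithms in infinite dimensions, an eventually nonincreasing residual at the evaluated points is incompatible both with solving Problem (1) for all mappings and with improving the worst-case order $n^{-1/2}$. Problem (1) becomes solvable exactly when the permitted relative increases have an infinite sum. Compared with the order $1/n$, a small constant tolerance $\rho$ asymptotically costs a factor $\rho^{-1/2}$ in the fixed point search, and a factor $\rho^{-1}$ when a nonradial objective function must also be minimized.

Three questions remain. For radial objective functions, Corollary 5.1 settles solvability, but we have not determined the optimal rate. For irregular tolerance sequences, Theorems 3.1 and 3.2 need not agree. Finally, Theorems 3.1 and 5.1 use directions orthogonal to the entire history, and their counterparts in a fixed finite dimension are open.
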